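\documentclass{amsart}
\usepackage{amssymb}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\B{{\mathbb B}}
\def\p{\mathfrak{p}}
\def\cP{\mathcal P}
\def\cA{\mathcal A}
\def\cV{\mathcal V}
\def\LL{\mathfrak L}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title[Parameter independence and conjugacy]{Parameter independence and conjugacy of fully supported priors in regular statistical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a regular parametric model whose likelihood factorizes in finitely many ways over blocks of parameters, and the priors of full support which make the blocks of each factorization independent. Call the family of factorizations separating if no nonconstant function of the parameter can be computed from a single block in each of them. We prove that, for a real analytic separating family, these priors have smooth positive densities and, if there are any, form one finite-dimensional conjugate exponential family. We assume neither a prior density nor any particular form of the likelihood. For factorizations which are also semialgebraic we obtain a dichotomy: either all such priors are smooth on a fixed dense open set, or some of them have a continuous positive density on no open set.

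Our second result concerns the number of equivalent sample sizes of the conjugate family. If at some point no tangent direction lies in a single block of every factorization, this number is bounded by the dimension of an explicit space of quadratic forms. As an application we characterize, among laws of full support, gamma distributed rates of a Markov chain on a strongly $2$-connected graph by time reversal.
\end{abstract}

\maketitle

\section{Introduction}
When a likelihood is a product of factors depending on separate blocks of parameters, it is usual to take the blocks independent a priori. They then remain independent a posteriori. Often the same likelihood factorizes in several ways. For instance, each of several Markov equivalent directed acyclic graphs (DAGs) gives its own factorization, and one would like a single prior to have independent blocks in all of them.

Geiger and Heckerman (1997) discovered how restrictive this is. For a two-way table, local and global independence in both directions, together with a positive density, force the Dirichlet distribution. The user is left with a prior guess and one equivalent sample size. J\'arai (1998) weakened the regularity assumptions, and Bobecka and Weso\l owski (2009) removed the density by using moments. Massam and Weso\l owski (2016) treated families $\cP$ of moral DAGs with a common decomposable skeleton. They call $\cP$ separating when no vertex has the same parents in all its members, and they prove that parameter independence with non-degenerate blocks then characterizes a finite-dimensional conjugate family, the $\cP$-Dirichlet. There are results of the same kind for Gaussian models (Geiger and Heckerman, 2002) and for graphical count models (Danielewska et al., 2023). On the other hand, global independence alone leaves an arbitrary function in the prior of a discrete model (Geiger and Heckerman, 1997; Rusakov and Geiger, 2001).

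Each of these results rests on the solution of a functional equation particular to the model. In this paper we ask when, in an arbitrary regular model, parameter independence leaves only finitely many hyperparameters, and how many it leaves. There is an evident obstruction. If some function of the parameter can be read off a single block in every factorization, then its law can be reweighted at will. We call a family of factorizations \emph{separating} if only constants have this property. For discrete DAG models this is the condition of Massam and Weso\l owski.

Our first contribution is to show that, for analytic factorizations and priors of full support, there is no other obstruction. If the family is separating, then every such prior with parameter independence has a smooth positive density (Theorem \ref{main}). These priors, if there are any, form a finite-dimensional exponential family. The model is itself a possibly curved exponential family, and its sufficient statistic updates the hyperparameters by addition (Theorem \ref{conj}). Separation is not a condition on the Jacobians of the changes of parameters. It may hold although, at every point, some tangent direction lies in a single block of each factorization (Example \ref{table}). Its infinitesimal form is a bracket condition like that of H\"ormander (1967). For analytic semialgebraic factorizations we show that this condition is sharp (Theorem \ref{dich}).

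Our second contribution is a bound on the number of equivalent sample sizes. It can be computed by linear algebra at any one point where there is no such tangent direction (Theorem \ref{dimension}). When the bound is one, any two of our priors differ by the likelihood of a fictive sample with real weights. A characterization can then be obtained without solving a functional equation.

Several earlier ideas are related to ours. For the normal location model with linear factorizations, the problem is that of the Darmois--Skitovich theorem; see Kagan, Linnik and Rao (1973) and, for several orthogonal decompositions, Courtade (2024). Conjugate priors adapted to one factorization of an exponential family were studied by Consonni and Veronese (2001). For planar maps and measures with densities, Gyotoku (2026) relates the preservation of independence to web geometry, and our finite-dimensionality statement is analogous to the finiteness of the rank of a web. The theory in J\'arai (2005) derives smoothness of solutions of functional equations from measurability, but it needs a function to start from. The main difficulty here is that the prior might be singular and that no formula for its moments is available. In return for the generality we assume full support, which is more than the non-degeneracy needed by Massam and Weso\l owski in the multinomial case.

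Section \ref{prelim} fixes the setting. Separating families are introduced, with examples, in Section \ref{sep}. Section \ref{char} contains the regularity theorem and its converse, and Section \ref{prior} treats conjugacy, dimension and an application. Section \ref{concl} concludes. The proof of Theorem \ref{main} is in the Appendix.

\section{Preliminaries}\label{prelim}
\subsection{Models and factorizations}
Smooth means $C^\infty$, and analytic means real analytic. Let $\Theta$ be a connected smooth manifold of dimension $N\ge1$. The observation $\omega$ has a density $p(\omega|\theta)>0$ which is continuous in $\theta\in\Theta$. We write
$$\ell_\omega(\theta)=\log p(\omega|\theta),\qquad D(\theta,\theta')=\E_\theta\,[\ell_\omega(\theta)-\ell_\omega(\theta')].$$

\begin{definition}
The model is \emph{regular} if $D$ is finite and smooth near the diagonal of $\Theta\times\Theta$ and, for every $\theta$, the Hessian $g_\theta$ of $D(\theta,\cdot)$ at its minimum point $\theta$ is positive definite.
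\end{definition}

The metric $g$ is the Fisher information. Lengths, closed balls $\B(x,r)$ and prior densities refer to $g$.

\begin{definition}
A \emph{factorization} $\p$ is a diffeomorphism $\theta\mapsto(\theta^\p_1,\ldots,\theta^\p_k)$ of $\Theta$ onto a product of manifolds such that every $\ell_\omega$ is a sum of functions of the single \emph{blocks} $\theta^\p_i$. Let $\cP$ be a finite nonempty family of factorizations. A probability measure $\pi$ on $\Theta$ has \emph{parameter independence} if the blocks of each $\p\in\cP$ are independent under $\pi$. We denote by $\Pi(\cP)$ the set of such $\pi$ whose support is $\Theta$.
\end{definition}

Let $\cA$ be the space of continuous functions on $\Theta$ which, for each $\p\in\cP$, are sums of functions of single blocks. It contains the constants and all the $\ell_\omega$.

\subsection{Cuts and rectangular sets}
Setting one block of some $\p\in\cP$ against the remaining ones, in either order, gives an identification $\Theta=A\times B$, $\theta=(a,b)$. We call it a \emph{cut}. To a cut we attach the projection $P$ of $T_\theta\Theta=T_aA\oplus T_bB$ onto $T_aA$ and the map
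$$m\big((a,b),(a',b')\big)=(a,b').$$
Under parameter independence, the involution $(x,y)\mapsto(m(x,y),m(y,x))$ preserves $\pi\otimes\pi$. Every $h\in\cA$ satisfies
\begin{equation}\label{rect}
h(a,b)+h(a',b')=h(a,b')+h(a',b).
\end{equation}
Taking expectations, we see that $h=D(\theta,\cdot)$ satisfies \eqref{rect} near $\theta$. Its mixed derivatives therefore vanish, and \emph{the projections $P$ are orthogonal for $g$}.

A subset of $\Theta$ is \emph{rectangular} if it is a product set in every $\p\in\cP$, or equivalently if it is stable under all the maps $m$. For an open set $U$ let $U_0=U$ and $U_{k+1}=\bigcup_m m(U_k\times U_k)$. These sets are open and increasing. Their union $H(U)$ is the smallest rectangular set containing $U$.

For a symmetric trilinear form $T$ put $T_P(x,y,z)=T(Px,y,z)-T(x,Py,z)$. With $[P,Q]=PQ-QP$, direct expansion gives
\begin{equation}\label{comm}
T([P,Q]x,y,z)=T_P(Qx,y,z)+T_Q(x,z,Py)-T_Q(Px,z,y)-T_P(x,y,Qz).
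\end{equation}
This is the computation behind the commutativity of the centre of a cubic form (Harrison, 1975).

Suppose that $u=u_A(a)+u_B(b)$ in a cut. In an arbitrary chart, $\nabla^2u(Px,y)-\nabla^2u(x,Py)$ is then a linear expression in $\nabla u$. Differentiating once more, we find that
\begin{equation}\label{third}
(\nabla^3u)_P\ \mbox{ is linear in }(\nabla u,\nabla^2u),\mbox{ with smooth coefficients.}
\end{equation}
For continuous $u$ this holds in the sense of distributions.

\subsection{Two results on vector fields}
Consider finitely many smooth subbundles of $T\Theta$. Let $\LL$ be the Lie algebra generated by their sections and $\LL(\theta)$ the space of its values at $\theta$. Call a path \emph{admissible} if it consists of finitely many smooth arcs, each tangent to one of the subbundles.

By the theorem of Chow (1939), if $\LL(\theta)=T_\theta\Theta$ throughout a connected open set, then any two points of this set are joined by an admissible path within it. By the theorem of Nagano (1966), if $\Theta$ and the subbundles are analytic, then the points joined to $\theta$ by admissible paths form an immersed submanifold of dimension $\dim\LL(\theta)$. We call it the \emph{orbit} of $\theta$.

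\section{Separating families}\label{sep}
A \emph{selection} $\sigma$ is a choice of one block in each $\p\in\cP$.

\begin{definition}
A function on $\Theta$ is \emph{shared} if there is a selection such that, for every $\p\in\cP$, it is a function of the selected block of $\p$ alone. The family $\cP$ is \emph{separating} if all shared functions are constant.
\end{definition}

Given $\sigma$, each $\p\in\cP$ defines the subbundle of tangent vectors along which its selected block is constant. We call the sections of these subbundles the \emph{generators}, and write $\LL_\sigma$ for the Lie algebra they generate. The set
$$\Theta_0=\{\theta:\ \LL_\sigma(\theta)=T_\theta\Theta\ \mbox{ for every selection }\sigma\}$$
is open.

A nonzero tangent vector is \emph{unsplit} if it is tangent to a single block in each $\p\in\cP$. Equivalently, it is a common eigenvector of all the projections $P$. A nonzero vector orthogonal to all generators of some $\LL_\sigma$ is unsplit. Hence a point with no unsplit vector belongs to $\Theta_0$.

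\begin{proposition}\label{analytic}
Suppose that $\Theta$ and the factorizations are analytic. Then $\cP$ is separating if and only if $\Theta_0=\Theta$. Moreover, either $\Theta_0$ is dense or there is a selection $\sigma$ with $\LL_\sigma(\theta)\ne T_\theta\Theta$ for all $\theta$.
\end{proposition}
\begin{proof}
A shared function is constant along the admissible paths of its selection. If $\Theta_0=\Theta$, it is constant by Chow's theorem. Conversely, the level sets of a block are connected, so the indicator of an orbit is shared. If $\LL_\sigma(\theta)\neq T_\theta\Theta$, the orbit of $\theta$ is a proper subset of $\Theta$ by Nagano's theorem, and $\cP$ is not separating.

The set where $\LL_\sigma(\theta)\ne T_\theta\Theta$ is locally the common zero set of a family of analytic determinants. Its interior is therefore both open and closed. Since there are finitely many selections, the last assertion follows.
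\end{proof}

\begin{example}\label{dag}
Let $\Theta$ be the set of positive distributions of a finite discrete vector, with at least two levels per variable, which are Markov with respect to a decomposable graph. Let $\cP$ be a family of moral DAGs with this skeleton, and let $\p_v$ be the set of parents of $v$ in $\p$. The blocks are the conditional distributions of $X_v$ given $X_{\p_v}=k$, so parameter independence means local and global independence.

The score along a nonzero vector tangent to such a block is $1\{i_{\p_v}=k\}\,h(i_v)$, where $h$ takes both signs. This function depends exactly on the variables in $\p_v\cup\{v\}$, and exactly those in $\p_v$ are constant on its support. An unsplit vector thus yields a vertex with the same parents in all $\p\in\cP$. Conversely, the blocks of such a vertex are shared. So our notion of separation agrees here with that of Massam and Weso\l owski (2016).
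\end{example}

\begin{example}\label{table}
Consider an $I\times J$ table with known odds ratios,
$$p_{ij}=\frac{\xi_iW_{ij}\eta_j}{\xi^TW\eta},\qquad 2\le I<J.$$
Here $W$ is a fixed positive matrix with no two rows and no two columns proportional, and $\xi,\eta$ are positive vectors defined up to scale. Let $a$ and $b$ be the row and column margins. Conditioning on the row or on the column gives the factorizations $(a,\eta)$ and $(b,\xi)$. The blocks $\eta$ and $b$ have dimension $J-1>N/2$, so there is an unsplit vector at \emph{every} point.

The family is nevertheless separating. The pair $(\xi,\eta)$ is variation independent, and so is $(a,b)$, because a positive matrix can be scaled to any positive margins (Sinkhorn, 1967). This settles two selections. Next, $\log a=\log\xi+\log W\eta$ in $\R^I/\R{\bf 1}$. A function of $\log a$ which is also a function of $\xi$ is therefore invariant under the group generated by the differences $\log W\eta-\log W\eta'$. Logarithms of non-proportional linear forms are linearly independent modulo constants, so the derivatives of $\eta\mapsto\log W\eta$ at various points span $\R^I/\R{\bf 1}$. The group thus has interior points and is the whole space. The selection $(\eta,b)$ is symmetric.
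\end{example}

\section{Regularity through parameter independence}\label{char}
\subsection{The regularity theorem}
\begin{theorem}\label{main}
Let $\cP$ be a finite family of factorizations of a regular model. Let $\pi$ be a prior with full support and parameter independence. Then the restriction of $\pi$ to $\Theta_0$ has a smooth, strictly positive density. In particular, if the factorizations are analytic and $\cP$ is separating, this holds on all of $\Theta$.
\end{theorem}

We prove this theorem in the Appendix.

Some assumption on the support is needed. In Example \ref{table}, fix $\xi$ and $\eta_0$, and give $\eta$ any law on the set where $W\eta$ is proportional to $W\eta_0$. This set has dimension at least $J-I$. Both $a$ and $\xi$ are then constant, so parameter independence holds.

\subsection{A converse}
\begin{theorem}\label{dich}
Let the model be regular, and let $\Theta$ and the factorizations be analytic and semialgebraic. Suppose that $\Pi(\cP)\neq\emptyset$. Then exactly one of the following holds.
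\begin{itemize}
\item[(i)] $\Theta_0$ is dense, and every $\pi\in\Pi(\cP)$ has a smooth positive density on $\Theta_0$.
\item[(ii)] $\Theta_0$ is empty, and some $\pi\in\Pi(\cP)$ has a continuous positive density on no nonempty open set.
\end{itemize}
\end{theorem}
\begin{proof}
If $\Theta_0$ is dense, apply Theorem \ref{main}. Otherwise Proposition \ref{analytic} gives a selection $\sigma$ all of whose orbits have dimension less than $N$. Write $\theta\sim\theta'$ if the two points are joined by a finite chain in which consecutive points agree in one of the selected blocks. Each class of $\sim$ lies in an orbit.

Starting from $\theta$, run through $\cP$ cyclically. At each step keep the selected block and take the other blocks from an arbitrary new point. Let $\Gamma_k\subset\Theta^2$ be the set of pairs of initial and final points after $k$ steps. The sets $\Gamma_k$ increase to the graph of $\sim$. Each is semialgebraic with fibres of dimension less than $N$, so its Zariski closure has dimension less than $2N$. This closure is irreducible, because $\Gamma_k$ is an analytic image of the connected manifold $\Theta^{k+1}$. An increasing sequence of irreducible varieties of bounded dimension is stationary. Hence the graph of $\sim$ is nowhere dense.

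Let $(V_n)_{n\ge1}$ be a base of nonempty connected open sets. Each $V_n$ contains nonempty open sets $V_n'$ and $V_n''$ with no related pair of points. The union $O_n$ of the classes meeting $V_n'$ is open and misses $V_n''$. The bounded Borel function $\psi=\sum_n3^{-n}1_{O_n}$ is shared. Hence, for $\pi\in\Pi(\cP)$ and $c\in\R$, the prior $\pi_c\propto e^{c\psi}\pi$ belongs to $\Pi(\cP)$.

Suppose that $\pi_c$ and $\pi_{c'}$, $c\ne c'$, both have continuous positive densities on $V_n$. Then $\psi$ agrees almost everywhere on $V_n$ with a continuous function. This function has values in a Cantor set, so it is constant. But the $n$th ternary digit of $\psi$ is $1$ on $V_n'$ and $0$ on $V_n''$, a contradiction. Thus $\pi_c$ is as in (ii) for all but countably many $c$.
\end{proof}

\section{The family $\Pi(\cP)$ as a family of prior distributions}\label{prior}
\subsection{Conjugacy}
\begin{theorem}\label{conj}
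Let $\cP$ be a finite family of factorizations of a regular model. Suppose that it is analytic and separating or, more generally, that $\Theta_0=\Theta$. Then:
\begin{itemize}
\item[(i)] $\cA$ has a finite basis $1,h_1,\ldots,h_d$ of smooth functions.
\item[(ii)] There are statistics $t_0,\ldots,t_d$ such that
$$p(\omega|\theta)=\exp\Big\{t_0(\omega)+\sum_{k=1}^dt_k(\omega)h_k(\theta)\Big\}.$$
\item[(iii)] If $\pi_0\in\Pi(\cP)$, then $\Pi(\cP)$ consists exactly of the priors
$$\pi_\alpha(d\theta)\propto\exp\Big\{\sum_{k=1}^d\alpha_kh_k(\theta)\Big\}\,\pi_0(d\theta),$$
for those $\alpha\in\R^d$ which give finite mass. Observing $\omega$ changes each $\alpha_k$ into $\alpha_k+t_k(\omega)$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $U$ be a small open ball. Lemma \ref{open} in the Appendix gives $H(U)=\Theta$, and Lemma \ref{smooth} gives $\cA\subset C^\infty(\Theta)$. Let $\cA_0$ be the subspace of functions vanishing at a fixed point. It is closed in both $C^1(\Theta)$ and $C^\infty(\Theta)$. By the open mapping theorem these two Fr\'echet topologies agree on it.

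For $h\in\cA$, the differential of $h$ at $m(x,y)$ consists of the $A$-component of $dh(x)$ and the $B$-component of $dh(y)$. Every compact set $C$ lies in some $U_k$. Induction on $k$ gives a constant $M_C$ such that
\begin{equation}\label{norm}
\sup_C|dh|\le M_C\sup_{\bar U}|dh|,\qquad h\in\cA.
\end{equation}
So $\sup_{\bar U}|dh|$ is a norm defining the topology of $\cA_0$. Its closed unit ball is bounded in $C^\infty(\Theta)$, hence compact by Ascoli's theorem. Therefore $\cA_0$ is finite-dimensional, which proves (i). Part (ii) holds because $\ell_\omega\in\cA$.

By Theorem \ref{main}, any $\pi,\pi_0\in\Pi(\cP)$ have continuous positive densities. Both are product measures in each $\p$, so $\log(d\pi/d\pi_0)\in\cA$. Conversely, multiplication by $e^h$ with $h\in\cA$ preserves the product form and the support. The updating rule follows from (ii).
\end{proof}

\subsection{Dimension of the family}
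Write $d=N+s$. Since a prior guess for $\theta$ accounts for $N$ hyperparameters, we call $s$ the \emph{number of equivalent sample sizes}. Let $z(\theta)$ be the dimension of the space of symmetric bilinear forms on $T_\theta\Theta$ which are block diagonal in every $\p\in\cP$. This space contains $g_\theta$.

\begin{theorem}\label{dimension}
Under the assumptions of Theorem \ref{conj}, let $\theta$ be a point with no unsplit vector. Then
$$1\le s\le z(\theta).$$
If $z(\theta)=1$, there are observations $\omega_0,\ldots,\omega_N$ such that, for any $\pi_0\in\Pi(\cP)$, the members of $\Pi(\cP)$ are exactly the proper priors proportional to
$$\prod_{k=0}^Np(\omega_k|\cdot)^{n_k}\;\pi_0,\qquad n_0,\ldots,n_N\in\R.$$
\end{theorem}
\begin{proof}
Suppose that a symmetric trilinear form $T$ on $T_\theta\Theta$ has $T_P=0$ for all cuts. The space $\{w:\,T(w,\cdot,\cdot)=0\}$ is invariant under all $P$, and by \eqref{comm} it contains the ranges of all $[P,Q]$. On its orthogonal complement the projections therefore commute. They have no common eigenvector, so this complement is zero and $T=0$.

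Thus $T\mapsto(T_P)_P$ is injective at $\theta$ and has a smooth left inverse nearby. By \eqref{third}, for $h\in\cA$ the pair $(\nabla h,\nabla^2h)$ satisfies a homogeneous linear differential equation along short segments from $\theta$. If it vanishes at $\theta$, then $dh=0$ near $\theta$, and $h$ is constant by \eqref{norm}. When $dh(\theta)=0$, the Hessian of $h$ at $\theta$ is block diagonal in every $\p$. Hence $d\le N+z(\theta)$.

Let $\mathcal L\subset\cA$ be spanned by the constants and the $\ell_\omega$. It is finite-dimensional, so its restriction to a small neighbourhood of $\theta$ contains $D(\theta',\cdot)$ for $\theta'$ near $\theta$. It then also contains the $N$ derivatives of this function in $\theta'$ at $\theta'=\theta$. Their differentials at $\theta$ are the rows of $-g_\theta$, whereas $D(\theta,\cdot)$ has zero differential and nonzero Hessian there. So $\dim\mathcal L\ge N+2$ and $s\ge1$. If $z(\theta)=1$, then $\mathcal L=\cA$, and we can take $N+1$ log-likelihoods as the functions $h_k$ of Theorem \ref{conj}.
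\end{proof}

The upper bound is attained by the normal model with unknown mean and identity covariance, for any finite family of orthogonal decompositions of $\R^N$ with no unsplit vector. Indeed, every quadratic form which is block diagonal in all of them belongs to $\cA$.

\subsection{An application to Markov chains}
Let $(V,E)$ be a finite directed graph without loops or multiple edges, with $|V|\ge3$. Assume that it is \emph{strongly $2$-connected}: it is strongly connected and remains so when any one vertex is deleted. Rates $\lambda\in(0,\infty)^E$ define a Markov chain in continuous time with stationary law $\mu$. For $(i,j)\in E$, the reversed chain jumps from $j$ to $i$ at rate $\check\lambda_{ij}=\mu_i\lambda_{ij}/\mu_j$. A \emph{circulation} is a vector in $\R^E$ with equal inflow and outflow at every vertex.

Sabot (2011) proved the following in discrete time. If the rows of a transition matrix are independent Dirichlet vectors whose parameters form a circulation, then the reversed matrix has independent Dirichlet rows, with the same parameters on the reversed edges. We recall a converse in discrete time due to Tournier, but have not verified the reference. In the next result the independence concerns the individual rates.

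\begin{corollary}
Let the rates $\lambda_{ij}$ be independent, each with support $(0,\infty)$. Then the $\check\lambda_{ij}$ are independent if and only if each $\lambda_{ij}$ has a gamma density proportional to $x^{\alpha_{ij}-1}e^{-\beta_ix}$, where $\alpha$ is a positive circulation and $\beta_i>0$.
\end{corollary}
\begin{proof}
Put $\lambda_i=\sum_j\lambda_{ij}$, and note that $\sum_i\check\lambda_{ij}=\lambda_j$. Under the stated gamma laws, the $\lambda_i$ are independent gamma variables, independent of the Dirichlet jump probabilities. Sabot's result then shows that the $\check\lambda_{ij}$ are independent gamma variables. This proves sufficiency and provides a prior $\pi_0$.

For necessity, observe the chain from a fixed vertex until its first return there. The numbers of jumps $n_{ij}$ form a circulation. If $\tau_i$ is the time spent at $i$, the likelihood is
$$\prod_{(i,j)\in E}\lambda_{ij}^{n_{ij}}e^{-\lambda_{ij}\tau_i}=\prod_{(i,j)\in E}\check\lambda_{ij}^{n_{ij}}e^{-\check\lambda_{ij}\tau_j}.$$
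So $\lambda$ and $\check\lambda$ are factorizations with one-dimensional blocks. The model is regular, since
$$D(\lambda,\lambda')=\sum_{e\in E}\E_\lambda(n_e)\,\{\lambda'_e/\lambda_e-1-\log(\lambda'_e/\lambda_e)\}.$$

Let $h_k(i,j)$ be the probability that the chain started at $k$ hits $i$ before $j$. Counting the excursions from $j$ which return through $i$ gives
$$\check\lambda_{ij}=\frac{\lambda_{ij}}{\lambda_{ij}+r_{ij}}\sum_k\lambda_{jk}\,h_k(i,j),\qquad r_{ij}=\sum_{l\ne j}\lambda_{il}\,h_l(j,i).$$
These hitting probabilities do not depend on the rates out of $i$ or $j$. By strong $2$-connectivity, those which appear are positive, and every vertex has at least two outgoing edges. Hence $\check\lambda_{ij}$ has positive derivatives in $\lambda_{ij}$ and in every $\lambda_{jk}$. In particular no $d\check\lambda_{e'}$ is proportional to a $d\lambda_e$. So there are no unsplit vectors, and $\Theta_0=\Theta$.

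Write a form which is diagonal in both factorizations as $g(C\cdot,\cdot)$. The covectors $d\lambda_e$ and $d\check\lambda_{e'}$ are eigenvectors of $C^T$, and their eigenvalues agree whenever $\partial\check\lambda_{e'}/\partial\lambda_e\ne0$. Consecutive edges thus have the same eigenvalue. So $C$ is scalar and $z=1$. By Theorem \ref{dimension}, the prior is $\pi_0$ multiplied by a product of real powers of likelihoods. It therefore has the stated form, and integrability forces $\alpha$ and $\beta$ to be positive.
\end{proof}

\section{Conclusion}\label{concl}
For priors of full support, the rigidity caused by parameter independence is not special to multinomial or Gaussian sampling. In any regular model with an analytic separating family of factorizations, it implies a smooth density and a conjugate family with finitely many hyperparameters. At a point without unsplit vectors, linear algebra bounds their number.

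We have not shown that $\Pi(\cP)$ is always nonempty. Nor have we classified the priors without full support, or those for a family which is not separating.

\vspace{8mm}
\small
{\bf References}
\begin{enumerate}
\item {\sc Bobecka, K., Weso\l owski, J.}, Moments approach to characterizations of Dirichlet tables through neutralities. {\em Publ. Math. Debrecen} {\bf 74} (2009), 321-339.
\item {\sc Bony, J.-M.}, Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es. {\em Ann. Inst. Fourier} {\bf 19} (1969), 277-304.
\item {\sc Chow, W.-L.}, \"Uber Systeme von linearen partiellen Differentialgleichungen erster Ordnung. {\em Math. Ann.} {\bf 117} (1939), 98-105.
\item {\sc Consonni, G., Veronese, P.}, Conditionally reducible natural exponential families and enriched conjugate priors. {\em Scand. J. Statist.} {\bf 28} (2001), 377-406.
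\item {\sc Courtade, T.A.}, Rigid characterizations of probability measures through independence, with applications. Preprint (2024).
\item {\sc Danielewska, I., Ko\l odziejek, B., Weso\l owski, J., Zeng, X.}, Graphical negative multinomial and multinomial models with Dirichlet-type priors. arXiv:2301.06058 (2023).
\item {\sc Geiger, D., Heckerman, D.}, A characterization of the Dirichlet distribution through global and local parameter independence. {\em Ann. Statist.} {\bf 25} (1997), 1344-1369.
\item {\sc Geiger, D., Heckerman, D.}, Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. {\em Ann. Statist.} {\bf 30} (2002), 1412-1440.
\item {\sc Gyotoku, Y.}, The independence-preserving property and planar web geometry. arXiv:2607.20646 (2026).
\item {\sc Harrison, D.K.}, A Grothendieck ring of higher degree forms. {\em J. Algebra} {\bf 35} (1975), 123-138.
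\item {\sc H\"ormander, L.}, Hypoelliptic second order differential equations. {\em Acta Math.} {\bf 119} (1967), 147-171.
\item {\sc J\'arai, A.}, Regularity property of the functional equation of the Dirichlet distribution. {\em Aeq. Math.} {\bf 56} (1998), 37-46.
\item {\sc J\'arai, A.}, {\em Regularity Properties of Functional Equations in Several Variables}. Springer, New York, 2005.
\item {\sc Kagan, A.M., Linnik, Yu.V., Rao, C.R.}, {\em Characterization Problems in Mathematical Statistics}. Wiley, New York, 1973.
\item {\sc Massam, H., Weso\l owski, J.}, A new prior for discrete DAG models with a restricted set of directions. {\em Ann. Statist.} {\bf 44} (2016), 1010-1037; arXiv:1412.0972.
\item {\sc Nagano, T.}, Linear differential systems with singularities and an application to transitive Lie algebras. {\em J. Math. Soc. Japan} {\bf 18} (1966), 398-404.
\item {\sc Rusakov, D., Geiger, D.}, On parameter priors for discrete DAG models. {\em Proc. Eighth Int. Workshop on Artificial Intelligence and Statistics}, PMLR {\bf R3} (2001), 259-264.
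\item {\sc Sabot, C.}, Random walks in random Dirichlet environment are transient in dimension $d\ge3$. {\em Probab. Theory Related Fields} {\bf 151} (2011), 297-317.
\item {\sc Sinkhorn, R.}, Diagonal equivalence to matrices with prescribed row and column sums. {\em Amer. Math. Monthly} {\bf 74} (1967), 402-405.
\end{enumerate}

\normalsize
\section{Appendix}
The proof of Theorem \ref{main} has three stages: a lower bound for the mass of small balls, the existence of a continuous density, and its smoothness. At each stage we first gain regularity in the directions $[P,Q]v$. Lemma \ref{gen} then carries the gain to all directions.

\subsection{Two auxiliary geometric results}
The first lemma uses a touching ball, in the manner of Bony (1969).

\begin{lemma}\label{open}
An open rectangular set $R$ contains every component of $\Theta_0$ that it meets.
\end{lemma}
\begin{proof}
Otherwise, in some chart, there is an open Euclidean ball contained in $R$ with a boundary point $z\in\Theta_0\setminus R$. Let $\zeta\ne0$ be a covector vanishing on the tangent space of the sphere at $z$.

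Fix $\p\in\cP$, and write $R=\prod_iR_i$ and $z=(z_i)$. If $\zeta$ is nonzero on some block other than the $i$th, then we can enter the ball from $z$ without changing $z_i$, so $z_i\in R_i$. There is an $i$ with $z_i\notin R_i$. For this $i$, the covector $\zeta$ is nonzero on the $i$th block only, and hence $z_j\in R_j$ for all $j\neq i$. Near $z$, the indicator $1_R$ is therefore a function of the $i$th block alone.

Doing this for every $\p$ defines a selection. Near $z$, the function $1_R$ is constant along the admissible paths of this selection. By Chow's theorem it is constant near $z$. This contradicts $z\in\bar R\setminus R$.
\end{proof}

\begin{lemma}\label{gen}
Let $R$ be open and rectangular. Let $\cV(\theta)\subset T_\theta\Theta$, $\theta\in R$, be linear subspaces such that
\begin{itemize}
\item[(V1)] $\cV(\theta)$ contains the range of $[P,Q]$, for the projections $P,Q$ of any two cuts;
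\item[(V2)] in every cut, $(v,w)\in\cV(a,b)$ implies $(v,0)\in\cV(a,b')$ whenever $(a,b')\in R$.
\end{itemize}
Then $\cV(\theta)=T_\theta\Theta$ for all $\theta\in R\cap\Theta_0$.
\end{lemma}
\begin{proof}
Consider the smallest linear space of smooth vector fields on $R$ with the following two properties. It contains all fields $[P,Q]X$ with $X$ smooth. With a field $(X_A,X_B)$, written in a cut, it contains all the fields $(a,b)\mapsto(X_A(a,b_0),0)$.

Let $F(\theta)$ be its space of values at $\theta$. Then $F\subset\cV$, the dimension of $F$ is lower semicontinuous, and $F(a,b)=F_A(a)\oplus F_B(b)$ in each cut. The set where $F(\theta)=T_\theta\Theta$ is thus open and rectangular. By Lemma \ref{open} it is enough to show that it is dense in $R\cap\Theta_0$. We may therefore work on a small connected open subset of $R\cap\Theta_0$ where $F$ has constant dimension.

There $F$ and $F^\perp$ are smooth subbundles, invariant under all the projections. The projections commute on $F^\perp$, because their commutators have range in $F$. Hence $F^\perp=\bigoplus_\sigma K_\sigma$, where $K_\sigma$ consists of the vectors of $F^\perp$ tangent to all the blocks selected by $\sigma$. The sum is orthogonal. Each $K_\sigma$ is the range of a smooth field of projections, so it is a smooth subbundle.

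Fix $\sigma$. The generators of $\LL_\sigma$ are sections of
$$K_\sigma^\perp=F\oplus\bigoplus_{\tau\ne\sigma}K_\tau.$$
We show that $[Y,X]\perp K_\sigma$ for every generator $Y$ and every section $X$ of $K_\sigma^\perp$. It will follow that $\LL_\sigma(\theta)\perp K_\sigma$, so that $K_\sigma=0$. As $\sigma$ is arbitrary, this will prove the lemma.

Suppose first that $X$ is a section of $F$. There is a cut in which $Y$ is tangent to $B$ and $K_\sigma\subset TA$. The bundle $F+TB=F_A(a)\oplus TB$ is stable under brackets with $Y$ and is orthogonal to $K_\sigma$. This settles the first case.

A section $X$ of $K_\tau$, $\tau\ne\sigma$, is itself a generator. So the first case also covers the bracket of $X$ with the $F$-component of $Y$. It remains to prove that
\begin{equation}\label{triple}
g([X,Y],Z)=0
\end{equation}
for sections $X,Y,Z$ of $K_\tau,K_\rho,K_\sigma$, where $\tau,\rho\ne\sigma$.

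Each of these three bundles lies on one side of every cut. If some cut has $X,Y$ on one side and $Z$ on the other, then $[X,Y]$ stays on the first side and \eqref{triple} holds. Otherwise there is a first cut with $X$ opposite to $Y,Z$, and a second cut with $Y$ opposite to $X,Z$.

Let $h=D(\theta,\cdot)$, which has a critical point at $\theta$ with Hessian $g_\theta$. In the first cut, say with $X$ tangent to $B$, we have $h=h_A(a)+h_B(b)$ near $\theta$. Therefore $XZh=(P[X,Z])h$, and at $\theta$
$$YXZh=g(Y,P[X,Z])=g(Y,[X,Z])=0.$$
The last equality comes from the second cut. By symmetry $XYZh=0$ at $\theta$. Subtracting gives $g([X,Y],Z)=[X,Y]Zh=0$ at $\theta$, which is \eqref{triple}.
\end{proof}

From now on, $U$ is a small open ball with compact closure in $\Theta_0$, and $R=H(U)$. By Lemma \ref{open}, $\bar U\subset R$.

\subsection{The mass of small balls}
\begin{lemma}\label{mass}
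Let $\pi\in\Pi(\cP)$, let $C\subset R$ be compact and let $\eps>0$. For all sufficiently small $r$,
$$\pi(\B(x,r))\ge\exp(-r^{-\eps}),\qquad x\in C.$$
\end{lemma}
\begin{proof}
Put $f(x,\rho)=1-\log\pi(\B(x,\rho))\ge1$ and
$$\Lambda_C(\delta,\rho)=\sup_{x\in C}\ \inf_{y\in\B(x,\delta)}f(y,\rho),\qquad\Lambda=\Lambda_{\bar U}.$$
These quantities are finite, by full support, and are nonincreasing in $\delta$ and $\rho$.

{\bf (a)} The involution attached to a cut preserves $\pi\otimes\pi$ and is locally Lipschitz. Hence, for $x,y$ in a compact set, there is a constant $L$ such that for small $\rho$
\begin{equation}\label{swap}
f(m(x,y),L\rho)+f(m(y,x),L\rho)\le f(x,\rho)+f(y,\rho).
\end{equation}
Drop the second term on the left, and recall that $C\subset U_k$ for some $k$. Since the maps $m$ are locally Lipschitz, induction on $k$ gives $M=M(C)$ such that
\begin{equation}\label{spread}
\Lambda_C(M\delta,M\rho)\le M\Lambda(\delta,\rho)\qquad\mbox{for }\delta,\rho\le1/M.
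\end{equation}

{\bf (b)} We claim that for each $\kappa\in(0,1)$ there is an integer $J$ such that
\begin{equation}\label{gain}
\Lambda(\kappa\delta,J\rho)\le2\Lambda(\delta,\rho)\qquad\mbox{for }\delta,\rho\le1/J.
\end{equation}
Suppose not. Then there are $\delta_n,\rho_n\le1/n$ and $x_n\in\bar U$ such that, with $\Lambda_n=\Lambda(\delta_n,\rho_n)$,
\begin{equation}\label{hole}
f(y,n\rho_n)>2\Lambda_n\qquad\mbox{for all }y\in\B(x_n,\kappa\delta_n).
\end{equation}

Take all limits in $n$ along a fixed free ultrafilter, and consider sequences ${\bf y}=(y_n)$ which converge in $R$. Define
$$\phi({\bf y})=\inf_{j\ge1}\,\lim_n\,f(y_n,j\rho_n)/\Lambda_n\in[0,\infty].$$
If ${\bf z}$ converges to $\theta$, write $[{\bf y}-{\bf z}]=\lim_n(y_n-z_n)/\delta_n\in T_\theta\Theta$ when this limit is finite. It does not depend on the chart. Set
$$\Phi_{\bf z}(v)=\lim_{\eta\downarrow0}\,\inf\{\phi({\bf y}):\ |[{\bf y}-{\bf z}]-v|<\eta\},\qquad v\in T_\theta\Theta.$$
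This function is nonnegative and lower semicontinuous. Apply \eqref{spread} to a compact neighbourhood of $\theta$. We obtain $M'$ such that every ball of radius $M'$ in $T_\theta\Theta$ contains a point where $\Phi_{\bf z}\le M'$.

In any cut we have
\begin{equation}\label{limit}
\Phi_{({\bf a},{\bf b})}(v,w)+\Phi_{({\bf a}',{\bf b}')}(v',w')=\Phi_{({\bf a},{\bf b}')}(v,w')+\Phi_{({\bf a}',{\bf b})}(v',w).
\end{equation}
Indeed, applying \eqref{swap} to nearly optimal sequences for the left side gives the inequality $\ge$, because the infimum over $j$ absorbs $L$. The opposite inequality is symmetric.

Let $\cV(\theta)$ be the space of all $v$ such that $\Phi_{\bf z}$ is invariant under translation by $\R v$ for every ${\bf z}\to\theta$. We check the assumptions of Lemma \ref{gen}.

For (V1), consider the Moreau envelopes
$$\Phi^t(v)=\inf_{v'}\{\Phi_{\bf z}(v')+|v-v'|^2/t\},\qquad t>0.$$
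They are bounded and continuous, and they increase to $\Phi_{\bf z}$ as $t\downarrow0$. By \eqref{limit} with $({\bf a}',{\bf b}')=({\bf a},{\bf b})$, the function $\Phi_{\bf z}$ satisfies \eqref{rect} in each splitting $T_aA\oplus T_bB$. So does $\Phi^t$, because the splittings are orthogonal. The third derivative $T$ of any mollification of $\Phi^t$ thus has $T_P=0$ for all $P$. By \eqref{comm}, the mollification is a polynomial of degree at most two on each line with direction in the range of $[P,Q]$. Being bounded, it is constant on such lines. The same follows for $\Phi^t$, and then for $\Phi_{\bf z}$.

For (V2), let $(v,w)\in\cV(a,b)$ and $({\bf a},{\bf b}')\to(a,b')$. Let ${\bf b}$ be the constant sequence $b$. The function $\Psi(v_1)=\inf_{w_1}\Phi_{({\bf a},{\bf b})}(v_1,w_1)$ is invariant under $\R v$ and is finite at some $v_0$. Taking an infimum in \eqref{limit} with ${\bf a}'={\bf a}$, we get
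$$\Phi_{({\bf a},{\bf b}')}(v_1,w')+\Psi(v_0)=\Psi(v_1)+\Phi_{({\bf a},{\bf b}')}(v_0,w').$$
Hence $\Phi_{({\bf a},{\bf b}')}$ is invariant under $\R(v,0)$.

By Lemma \ref{gen}, $\Phi_{\bf x}$ is constant for ${\bf x}=(x_n)$. The definition of $\Lambda_n$ shows that $\Phi_{\bf x}\le1$ somewhere, whereas \eqref{hole} gives $\Phi_{\bf x}(0)\ge2$. This contradiction proves \eqref{gain}.

{\bf (c)} Choose $\kappa$ with $2\kappa^\eps<1$, then $J$, and then a small $\delta\le1/J$. The masses of the balls $\B(x,\delta)$, $x\in\bar U$, are bounded away from zero. Each of these balls is covered by $O(\rho^{-N})$ balls of radius $\rho$ centred in it. Hence $\Lambda(\delta,\rho)=O(\log(1/\rho))$ as $\rho\to0$.

Apply \eqref{gain} $k$ times, starting from $\rho=(\kappa/J)^k\delta$. This gives $\Lambda(\kappa^k\delta,\kappa^k\delta)=O(k2^k)$. By \eqref{spread},
$$\sup_{x\in C}f(x,2M\kappa^k\delta)=O(k2^k)=o(\kappa^{-k\eps}).$$
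The lemma follows by monotonicity in the radius.
\end{proof}

\subsection{Existence of a density}
\begin{lemma}\label{density}
Every $\pi\in\Pi(\cP)$ has a continuous positive density on $R$.
\end{lemma}
\begin{proof}
{\bf (a)} Take a chart with bounded range around a point of $R$, and restrict $\pi$ to its domain. For an inner product $q$ on $\R^N$ put
$$u^q_r(x)=\log\int\exp\Big\{-\frac{q(y-x,y-x)}{2r^2}\Big\}\,\pi(dy).$$
Let $Y$ have the law obtained by normalizing the measure under the integral. Regard $Z=(Y-x)/r$ as a random vector in $T_x\Theta$. With $q$ held fixed,
$$r\,\partial_wu_r^q(x)=\E\,q(w,Z),$$
and $r^3\nabla^3u^q_r(x)(w_1,w_2,w_3)$ is the joint cumulant of the three variables $q(w_i,Z)$.

We write $O^*(r^c)$ for a quantity which is $O(r^{c-\eps})$ for every $\eps>0$, locally uniformly in $x$ and $q$. By Lemma \ref{mass}, $u_r^q=O^*(1)$. Consequently, for each $\eps>0$, the probability that $|Z|>r^{-\eps}$ is smaller than every power of $r$. As $|Z|=O(1/r)$, all moments of $Z$ are $O^*(1)$.

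On the event $|Z|\le r^{-\eps}$, with $\eps$ small, a change of chart alters $Z$ by $O(r^{1-2\eps})$ and the Gaussian weight by a factor $1+O(r^{1-3\eps})$. Here $q$ is kept fixed as a form on $T_x\Theta$. A change of $q$ by $O(r^c)$, $c>0$, alters the weight by a factor $1+O(r^{c-2\eps})$. Thus a change of chart alters each moment of $Z$ by $O^*(r)$, and such a change of $q$ alters it by $O^*(r^c)$.

{\bf (b)} Call a smooth vector field $X$ on an open subset of $R$ \emph{flat} if
\begin{equation}\label{flat}
r\,\partial_{X(x)}u_r^q(x)=O^*(r^{1/4})
\end{equation}
for all $q$. By (a), this does not depend on the chart. We show that it suffices to have \eqref{flat} with $q=q_x$, for one smooth field $(q_x)$ of inner products.

Fix $x$, and put $w=X(x)$ and $q=q_x$. Given $q'$, choose $c>0$, locally uniformly, such that $c^2q^{-1}\le\frac12q'^{-1}$. Let $\gamma$ be the centred normal density with covariance $r^2(q'^{-1}-c^2q^{-1})$. Up to a factor independent of $r$, the function $\exp u_r^{q'}$ is the convolution $\gamma*\exp u^q_{cr}$. Hence $\partial_wu_r^{q'}(x)$ is the average of $\partial_wu^q_{cr}(x')$ with weights proportional to $\gamma(x-x')\exp u^q_{cr}(x')$.

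The region $|x'-x|>r^{1-\eps}$ contributes less than any power of $r$, because $\nabla\exp u^q_{cr}=O(1/r)$ and $u^{q'}_r(x)=O^*(1)$. In the remaining region, $q_{x'}-q$ and $X(x')-w$ are $O(r^{1-\eps})$. So (a) and the assumed bound give \eqref{flat} for $q'$.

{\bf (c)} Let $\cV(\theta)$ be the space of values at $\theta$ of the fields which are flat near $\theta$. To check (V1), let $X=[P,Q]X_0$ with $X_0$ smooth. Take $q=g_x$ and a product chart for the cut of $P$. There $PZ$ and $Z-PZ$ are independent, so the cumulant form $T=r^3\nabla^3u_r^q(x)$ has $T_P=0$. In any fixed chart, (a) gives $T_P=O^*(r)$, and likewise $T_Q=O^*(r)$. By \eqref{comm},
\begin{equation}\label{cum}
T(X(x),\cdot,\cdot)=O^*(r).
\end{equation}

Now fix $x$, $q=g_x$ and $w=X(x)$. Put $\varphi(t)=u_r^q(x+rtw)$ for $|t|\le S=r^{-1/4}$. At $x'=x+rtw$, both $g_{x'}-q$ and $X(x')-w$ are $O(r^{3/4})$. So \eqref{cum} at $x'$, together with (a), gives $\varphi'''=O^*(r^{3/4})$. Since $\varphi=O^*(1)$, Taylor's formula at $t=\pm S$ yields
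$$|\varphi'(0)|\le S^{-1}\sup|\varphi|+S^2\sup|\varphi'''|=O^*(r^{1/4}).$$
By (b), $X$ is flat.

To check (V2), let $X=(X_A,X_B)$ be flat near $(a_0,b_0)$. In a product chart with the standard inner product, $u_r=u_{A,r}(a)+u_{B,r}(b)$. Both terms are nonpositive, so both are $O^*(1)$. Let $\chi$ be a smooth probability density supported near $b_0$, and put
\begin{equation}\label{average}
\bar X(a)=\int X_A(a,b)\chi(b)\,db.
\end{equation}
Integration by parts gives
$$\int(Xu_r)\,\chi\,db=\bar Xu_{A,r}-\int u_{B,r}\,\mathrm{div}_b(\chi X_B)\,db.$$
The last integral is $O^*(1)$. Hence $r\bar Xu_{A,r}=O^*(r^{1/4})$ near $a_0$. This bound involves only the marginal law of $a$. By (b), the field $(\bar X,0)$ is therefore flat near every $(a_0,b')\in R$. Let $\chi$ concentrate at $b_0$. As $\cV(a_0,b')$ is closed, it contains $(X_A(a_0,b_0),0)$.

{\bf (d)} By Lemma \ref{gen}, every point of $U$ has a neighbourhood with a frame of flat fields. In a chart there, let $\gamma_r$ be the normal density with covariance $r^2I$, and put $\pi_r=\pi*\gamma_r$. Locally and for small $r$, we have $|\nabla\log\pi_r|\le r^{-4/5}$.

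We use the identity $\pi_{\sqrt2r}=\pi_r*\gamma_r$. For $|x'-x|\le r^{9/10}$ we have $\pi_r(x')/\pi_r(x)=1+O(r^{1/10})$. The remaining $x'$ contribute $O(r^{-N}\exp(-r^{-1/5}/2))$ to the convolution, while $\pi_r(x)\ge\exp(-r^{-1/10})$ by Lemma \ref{mass}. Therefore
$$\log\pi_{\sqrt2r}(x)-\log\pi_r(x)=O(r^{1/10}).$$
So $\log\pi_r$ converges locally uniformly along $r=2^{-k/2}$. Since $\pi_r\to\pi$ weakly, $\pi$ has a continuous positive density on $U$.

A product measure has such a density near $(a,b)$ if and only if its factors have one near $a$ and near $b$. The set of points with this property is thus rectangular, and it contains $R=H(U)$.
\end{proof}

\subsection{Smoothness}
\begin{lemma}\label{smooth}
Let $u$ be continuous on $R$. Suppose that in every cut $u=u_A(a)+u_B(b)+j(a,b)$ with $j$ smooth. Then $u$ is smooth on $R$.
\end{lemma}
\begin{proof}
We show by induction on $k$ that $u$ lies in the Sobolev space $H^k_{\rm loc}(R)$. This is clear for $k=0$. Assume it for $k$. Let $\cV(\theta)$ be the space of values at $\theta$ of the smooth fields $X$ such that $Xu\in H^k$ near $\theta$.

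Let $X=[P,Q]X_0$. By \eqref{comm} and \eqref{third}, each second derivative of $Xu$ is a smooth function plus a linear expression in $(\nabla u,\nabla^2u)$ with smooth coefficients. It therefore lies in $H^{k-2}_{\rm loc}$. So $Xu\in H^k_{\rm loc}$, which gives (V1).

Next suppose that $Xu\in H^k$ near $(a_0,b_0)$, and define $\bar X$ by \eqref{average}. The function $\int(Xu)\chi\,db$ lies in $H^k$ near $a_0$. After integration by parts, it differs from $\bar Xu_A$ by a smooth function. Hence $(\bar X,0)u\in H^k$ near every $(a_0,b')\in R$. Letting $\chi$ concentrate at $b_0$ gives (V2).

By Lemma \ref{gen}, $u\in H^{k+1}_{\rm loc}(U)$. The set of points near which $u\in H^{k+1}$ is rectangular, so it contains $R$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
Any point of $\Theta_0$ lies in a ball $U$ as above. By Lemma \ref{density}, $\pi$ has a continuous positive density $e^u$ on $R=H(U)$. In each cut, $\pi$ is a product measure, and the Riemannian volume is a smooth positive multiple of a product of smooth measures. So $u$ satisfies the assumption of Lemma \ref{smooth} and is smooth. The last assertion of the theorem follows from Proposition \ref{analytic}.
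\end{proof}

\end{document}
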